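# The Exact Minimax Cost of an Unmodelled Competing Event for Subgroup Average Treatment Effects under Known Treatment and Censoring Mechanisms

Claude

*Autonomous unpublished manuscript*

**Summary.** Li, Talisa and Chang (2024) estimate subgroup average treatment effects on a cumulative incidence function with no model for the competing event. We show that their influence function is in general not efficient, and determine how close to the efficiency bound any estimator can come uniformly over the competing-event distribution. Suppose that the treatment and censoring mechanisms are known and satisfy positivity, the covariate law is nonatomic, and the primary incidence is known up to an error that vanishes more slowly than $n^{-1/2}$. For continuous incidence and censoring curves, with primary risk bounded away from 0 and 1, we obtain the exact limits of the minimax risk, the minimax excess over the efficiency bound, and the minimax ratio to that bound. Their influence function is optimal for the first criterion. For the second, its augmentation function should be replaced by its square root. For the third, let the probability of remaining uncensored be at least $\eta$ and the primary risk at least $p_0\le 1/2$. Their worst-case ratio is then $1+(1-p_0)(1-\eta)/\eta$, while the best possible is asymptotic to $(16\eta p_0)^{-1/2}$ as $\eta\to0$. A single estimator attains all three limits, given a consistent incidence estimate and known or correctly specified smooth parametric treatment and censoring models.

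## 1 Introduction

In intensive care, death in the unit competes with discharge, and treatments are often compared through the cumulative incidence function (CIF) of death. The subdistribution approach of Fine and Gray (1999) is attractive because it models this CIF alone. Li, Talisa and Chang (2024), henceforth LTC, use it to build a targeted estimator of the subgroup average treatment effect (ATE) from three nuisance functions: the propensity score, the censoring distribution and the primary CIF. Their Theorem 1 presents the resulting influence function as efficient. If that were so, efficiency would require no knowledge of the competing event.

Earlier work points the other way. The efficient influence function for this ATE involves the event-free survival curve, and hence both causes (Ozenne et al., 2020; Rytgaard and van der Laan, 2021). Scheike, Martinussen and Ozenne (2023) showed that the Fine–Gray regression estimator is inefficient under censoring, and improved it with a term involving the competing CIF. Blanche, Holt and Scheike (2023) and Overgaard (2024) compared particular censoring-weighted estimators and found no uniform winner. These results do not identify the best performance available when the competing event cannot be modelled.

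For lower bounds, Robins and Ritov (1997) showed that an efficiency bound need not be uniformly attainable without smoothness. Mou, Wainwright and Bartlett (2022) quantified the penalty for uncensored outcomes, up to constant factors. Structure-agnostic theory (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2025) determines rates in neighbourhoods of pilot estimates. In our problem the rate is $n^{-1/2}$, so the whole question concerns the constant.

In this study we compute that constant, under the conditions in Section 2 and with known treatment and censoring mechanisms. We first solve the minimax problem among augmented weighting estimators. Its solution uses a rescaled geometric mean of the two extreme event-free survival curves, adjusted for monotonicity. We then prove that no estimator does better, even when the unmodelled covariate effect is a single linear index in $d\gg n$ Gaussian covariates. Under heavy censoring, the worst-case variance inflation of LTC can be reduced from order $\eta^{-1}$ to order $\eta^{-1/2}$, and no further. To our knowledge, neither the constants nor the optimal augmentation were known.

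Section 2 gives the setting and Section 3 the results. Section 4 evaluates the constants in two examples, and Section 5 discusses their scope. Proofs are in Web Appendices A–E.

## 2 Setting and Notation

### 2.1 Competing risks data

Fix a prespecified subgroup and a horizon $t_0$, at which follow-up ends. We observe $n$ independent copies of $O=(L,A,\tilde T,\tilde\Delta)$. Here $L$ is a Euclidean covariate vector with law $\mu$, $A\in\{0,1\}$ is treatment, $\tilde T=T\wedge C$, and $\tilde\Delta=1(T\le C)\Delta$ with $\Delta\in\{1,2\}$. Write $Z=(A,L)$ and
$$\pi(a|l)=\Pr(A=a|L=l),\quad G(t|z)=\Pr(C>t|z),\quad F_j(t|z)=\Pr(T\le t,\Delta=j|z).$$
Let $S=1-F_1-F_2$ and $p(z)=F_1(t_0|z)$. We assume the following.

- **A1.** $C$ is independent of $(T,\Delta)$ given $Z$, and $\pi$ is bounded away from zero.
- **A2.** $G(\cdot|z)$ is continuous, $G(0|z)=1$ and $G(t_0|z)\ge\eta>0$.
- **A3.** $F_1(\cdot|z)$ is continuous, $F_1(0|z)=0$ and $0<p_0\le p(z)\le p_1<1$.
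- **A4.** $F_2(t_0|z)\le\kappa$ for a known $\kappa\in(0,1]$.

The main case is $\kappa=1$, where A4 is vacuous. Put $k(z)=\min\{\kappa,1-p(z)\}$. An *admissible* $F_2$ is any measurable function that is nondecreasing and right-continuous in $t$, with values in $[0,k(z)]$.

Suppressing $z$, define
$$r(t)=p-F_1(t),\qquad S_+(t)=1-F_1(t),\qquad S_-(t)=S_+(t)-k .$$
Then $r\le S_-\le S\le S_+$. Let $\nu(dt)=d\{1/G(t)\}$, an atomless measure of mass at most $K=1/\eta-1$. With $\omega(z)=(2a-1)/\pi(a|l)$, write
$$\langle f\rangle=E\Big\{\omega(Z)^2\int_0^{t_0}f(t,Z)\,\nu(dt|Z)\Big\}.$$
We set $0/0=0$. For measures, $\|\cdot\|$ is the total variation norm.

### 2.2 Estimand and optimality criteria

The estimand is $\Psi(P)=E\{p(1,L)-p(0,L)\}$, which is the subgroup ATE under consistency and no unmeasured confounding. Without censoring its efficiency bound is
$$V_0=\operatorname{var}\{p(1,L)-p(0,L)\}+E\{\omega^2p(1-p)\}>0 .$$
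Let $V_{\rm eff}(P)$ be the bound with censoring, and let $R_n(\hat\Psi,P)=nE_P\{\hat\Psi-\Psi(P)\}^2$.

We study the worst case of $R_n-\rho V_{\rm eff}$ for each $\rho\ge0$. The choice $\rho=0$ gives the ordinary risk, and $\rho=1$ gives the excess over the bound. The value of $\rho$ at which the minimax value is zero gives the minimax ratio $R_n/V_{\rm eff}$.

## 3 Minimax Framework

### 3.1 Influence functions

For measurable $u(t,z)$ and $\tilde p(z)$ with values in $[0,1]$, define
$$\Phi_u=\frac{1(\tilde T\le t_0)\{1(\tilde\Delta=1)+1(\tilde\Delta=0)u(\tilde T)\}}{G(\tilde T)}-\int_0^{\tilde T\wedge t_0}u\,d\nu,$$
$$\varphi_{u,\tilde p}=\omega(Z)\{\Phi_u-\tilde p(Z)\}+\tilde p(1,L)-\tilde p(0,L).$$
These are augmented weighting functions in the sense of Robins and Rotnitzky (1992). The *augmentation* $u(t)$ is the primary risk imputed to a subject censored at $t$.

The efficient choice is $q=r/S$ (Ozenne et al., 2020). Thus, with $V(u,P)=\operatorname{var}_P(\varphi_{u,p})$, we have $V_{\rm eff}(P)=V(q,P)$. Part (a) below is standard, and part (b) places LTC in this family.

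**Theorem 1.** *Assume A1–A4.*

*(a) $E_P\varphi_{u,\tilde p}=\Psi(P)$ for all $u$ and $\tilde p$. Moreover, $V_{\rm eff}(P)=V_0+\langle r-r^2/S\rangle$ and*
$$V(u,P)=V_0+\langle r-2ru+Su^2\rangle=V_{\rm eff}(P)+\langle S(u-q)^2\rangle. \tag{1}$$

*(b) The function $D(P)$ in Theorem 1 of LTC equals $\varphi_{u_0,p}-\Psi(P)$, where $u_0=r/S_+$. Hence*
$$E\{D(P)^2\}-V_{\rm eff}(P)=\Big\langle \frac{r^2F_2^2}{S\,S_+^2}\Big\rangle. \tag{2}$$

So $D(P)$ is efficient only when $\langle rF_2\rangle=0$. The reason is that $u_0$ conditions only on the absence of a primary event, although a censored subject is known to have had neither event. The derivation in LTC weights the uncensored influence function but does not project out the censoring scores.

### 3.2 The optimal augmentation

Fix $(\mu,\pi,G,F_1)$. For $f\in[0,k]$, let
$$e(f)=r-\frac{r^2}{S_+-f},\qquad \tilde e(f)=r-\frac{r^2}{S_+}-\frac{r^2f}{S_+S_-},\qquad H_\rho(f)=e(f)-\rho\,\tilde e(f).$$
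The function $e$ is concave, and $\tilde e$ is its chord over $[0,k]$. At each time, $H_\rho$ is maximized by
$$B(t)=S_+(t)-\sqrt{S_+(t)S_-(t)/\rho}\quad\text{truncated to }[0,k],$$
where $B=0$ if $\rho=0$.

The curve $B$ need not be monotone, so we put
$$F_2^\rho(t)=\max\Big\{\theta,\ \min_{t\le s\le t_0}B(s)\Big\}. \tag{3}$$
Here $\theta=\theta(z)$ is the smallest number in $[0,k]$ that maximizes $\int_0^{t_0}H_\rho(F_2^\rho)\,d\nu$. Finally, define
$$u_\rho=\frac{r}{S_+-F_2^\rho},\qquad \Gamma(\rho)=(1-\rho)V_0+\langle H_\rho(F_2^\rho)\rangle . \tag{4}$$
Computing $u_\rho(\cdot,z)$ requires only $F_1(\cdot|z)$, $G(\cdot|z)$, $\kappa$ and a one-dimensional search.

**Theorem 2.** *Assume A1–A4, and let $P$ vary only through its admissible $F_2$.*

*(a) For every $\rho\ge0$,*
$$\min_u\sup_{F_2}\{V(u,P)-\rho V_{\rm eff}(P)\}=\Gamma(\rho),$$
*and $u_\rho$ attains the minimum.*

*(b) At $\rho=0$, formula (4) gives the LTC augmentation $u_0$. At $\rho=1$,*
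$$u_1=\frac r{\sqrt{S_+S_-}},\qquad \Gamma(1)=\big\langle r^2(S_-^{-1/2}-S_+^{-1/2})^2\big\rangle .$$
*If $\kappa=1$, then $u_1=\sqrt{u_0}$ and $\Gamma(1)=\langle r(1-\sqrt{u_0})^2\rangle$, whereas the worst-case excess variance of $u_0$ is $\langle r(1-u_0)^2\rangle$.*

*(c) $\Gamma$ is Lipschitz and strictly decreasing. Its unique zero $\rho^*$ lies in $[1,1/\eta]$, and $\rho^*>1$ if and only if $\langle r\rangle>0$.*

### 3.3 A lower bound for all estimators

Theorem 2 leaves open whether a more elaborate procedure could do better. To settle this, fix a reference $(\mu^0,\pi,G,F_1^0)$ satisfying A1–A3, and compute $\Gamma$, $\rho^*$ and $u_\rho$ from it.

Let $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$. Let $\mathcal P_n$ contain all laws with the given $\pi$ and $G$ that satisfy A1–A4, with $p_0$ and $p_1$ relaxed by $\delta_n$, and
$$\sup_l|d\mu/d\mu^0-1|\le\delta_n,\qquad \sup_{t,z}|F_1-F_1^0|\le\delta_n .$$
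Thus $F_1^0$ plays the role of a consistent initial estimate, while $F_2$ is unrestricted apart from A4.

**Theorem 3.** *Suppose that $\mu^0$ is nonatomic. Then, for every $\rho\ge0$,*
$$\lim_{n\to\infty}\inf_{\hat\Psi}\sup_{P\in\mathcal P_n}\{R_n(\hat\Psi,P)-\rho V_{\rm eff}(P)\}=\Gamma(\rho), \tag{5}$$
$$\lim_{n\to\infty}\inf_{\hat\Psi}\sup_{P\in\mathcal P_n}\frac{R_n(\hat\Psi,P)}{V_{\rm eff}(P)}=\rho^* . \tag{6}$$
*The infima are over all estimators, which may use the reference quantities. The sample mean of $\varphi_{u_\rho,p^0}$ attains (5), and it attains (6) when $\rho=\rho^*$.*

*Alternatively, take any $\mu^0$ and append to $L$ an independent vector $\Xi\sim N(0,I_{d_n})$ that does not enter $\pi$, $G$ or $F_1^0$, where $d_n/n\to\infty$. Then (5) and (6) hold even if $\mathcal P_n$ is restricted to laws in which $\Xi$ affects only $F_2$, through one linear index $\beta^\top\Xi$.*

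The idea of randomizing a nuisance function across covariate values is due to Robins and Ritov (1997). The exact constant comes from representing (3) as an average of extreme competing-event curves. The efficiency bound at each law is computed from the extreme curves, but the data carry only the information of their average.

### 3.4 A feasible estimator

We now estimate the nuisance functions. Let $\mathcal P$ be a class of laws, possibly depending on $n$, that satisfies A1–A4 with common constants. Put $m=\lceil n^{3/4}\rceil$ and assume the following uniformly over $\mathcal P$.

- **B1.** $(\pi,G)=(\pi_\alpha,G_\alpha)$ for some $\alpha$ in a fixed compact convex Euclidean set $\mathcal A$. The log propensity and log censoring hazard, and their first two derivatives in $\alpha$, are bounded. The score $U_\alpha$ has information matrix bounded away from singularity, for every $\alpha\in\mathcal A$ and every $(\mu,F_1,F_2)$ occurring in $\mathcal P$.
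- **B2.** From $m$ observations we obtain $\hat\alpha\in\mathcal A$ and an $\hat F_1$ satisfying A3, with $E|\hat\alpha-\alpha|^4=O(m^{-2})$ and $E\int\sup_t|\hat F_1-F_1|\,dP_Z\to0$.

If $\pi$ and $G$ are known, B1 and all terms involving $\alpha$ are omitted. The procedure has three steps. The second is a form of empirical efficiency maximization (Rubin and van der Laan, 2008).

1. **Initial estimation.** From the first $m$ observations, compute $\hat\alpha$, $\hat F_1$ and the plug-in augmentations $\hat u_\rho$ for $\rho=0,1/m,2/m,\dots,m$. One may add any $[0,1]$-valued estimate $\hat q$ of $q$ from these observations. Let $\hat\varphi_u$ be $\varphi_{u,\hat p}$ evaluated at $\hat\alpha$.
2. **Selection.** On the next $m$ observations, minimize the mean of $(\hat\varphi_u-c^\top U_{\hat\alpha})^2$ over the candidates $u$ and over $|c|\le\log n$. Call the minimizer $(\hat u,\hat c)$.
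3. **Averaging.** Let $\hat\Psi$ be the mean of $\hat\varphi_{\hat u}-\hat c^\top U_{\hat\alpha}$ over the remaining observations.

Write $V^\perp(u,P)=\min_c\operatorname{var}_P(\varphi_{u,p}-c^\top U_\alpha)\le V(u,P)$. This allows for the variance reduction from estimating $\alpha$. Let $\Gamma_P$ and $\rho_P^*$ be computed from the nuisance functions of $P$.

**Theorem 4.** *Under A1–A4, B1 and B2, uniformly over $P\in\mathcal P$ and over $\rho$ in bounded subsets of $[0,\infty)$,*
$$R_n(\hat\Psi,P)\le\min\Big\{\rho V_{\rm eff}(P)+\Gamma_P(\rho),\ \ V^\perp(u_0,P),\ \ V_{\rm eff}(P)+E\langle S(\hat q-q)^2\rangle\Big\}+o(1).$$
*The last entry is present when $\hat q$ is supplied. In particular, $R_n(\hat\Psi,P)\le\rho_P^*V_{\rm eff}(P)+o(1)$.*

One estimator therefore attains every constant in Theorem 3, and it is asymptotically no worse than the LTC augmentation at any law in $\mathcal P$. It also attains the efficiency bound if a consistent $\hat q$ is available.

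### 3.5 The largest possible improvement

The constant $\rho^*$ depends on the entire incidence and censoring curves. Its worst case depends only on $\eta$ and $p_0$.

**Theorem 5.** *Let $\kappa=1$, $\eta<1$ and $p_0\le1/2$. Take suprema over all laws satisfying A1–A3 with these $\eta$ and $p_0$.*

*(a) For the LTC influence function, $\sup E\{D(P)^2\}/V_{\rm eff}(P)=1+K(1-p_0)$.*

*(b) $\sup\rho^*=\bar\rho$, the unique solution in $(1,\infty)$ of*
$$(\rho-1)p_0=K\max_{0\le x\le p_0}\frac{x}{1-x}\big(1-\sqrt{\rho x}\big)_+^2 . \tag{7}$$

*(c) We always have $\bar\rho\le1+\frac14\sqrt{K/p_0}$. If $Kp_0\ge1$, then also $\bar\rho\ge\frac14\sqrt{K/p_0}$. For fixed $\eta$, $\bar\rho\to1/\eta$ as $p_0\to0$.*

At a fixed primary risk, the possible improvement is unbounded as censoring becomes heavy. In the rare-event limit, the worst-case ratio of LTC cannot be improved.

## 4 Numerical Illustrations

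The following values are evaluations of the formulas above, not simulations. We take $\kappa=1$ and $G(t_0)=\eta$, with $F_1$ and $G$ free of $z$.

First suppose that all censoring precedes all primary events. For $\rho\ge1$, equation (12) in Web Appendix E gives
$$\Gamma(\rho)=E(\omega^2)\,p\,\{K(1-\sqrt{\rho p})_+^2-(\rho-1)(1-p)\},\qquad\text{so}\qquad \rho^*=\left(\frac{1+\sqrt{\eta p}}{\sqrt\eta+\sqrt p}\right)^2 .$$
The worst-case ratios of $u_0$ and $\sqrt{u_0}$ are $1+K(1-p)$ and $1+K(1-\sqrt p)/(1+\sqrt p)$.

**Table 1.** Worst-case ratio of variance to the efficiency bound when $p=1/4$.

| $\eta$ | LTC, $u_0$ | Square root, $\sqrt{u_0}$ | Best possible, $\rho^*$ |
|---|---|---|---|
| 0.81 | 1.18 | 1.08 | 1.07 |
| 0.49 | 1.78 | 1.35 | 1.27 |
| 0.25 | 3.25 | 2.00 | 1.56 |
| 0.09 | 8.58 | 4.37 | 2.07 |

Next let censoring and primary events overlap, with $t_0=1$, $F_1(t)=t/4$ and $G(t)=1/(1+Kt)$. By Theorem 2(b), the worst-case excess variance of LTC is
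$$12\{\log(4/3)-1/4\}KV_0\approx0.452\,KV_0 .$$
The square-root augmentation lowers it to the minimax value
$$3\{\log3-8\log(3/2)+20/9\}KV_0\approx0.231\,KV_0 .$$

## 5 Discussion

The LTC influence function is the efficient one for a population with no competing events. That population has the largest efficiency bound, which explains why LTC is minimax for ordinary risk. Competing events lower the bound, and Theorems 2 and 3 identify how much of this gain can be guaranteed without modelling them. The gain can depend on covariates that appear irrelevant. In the Gaussian construction, omitting $\Xi$ changes neither the conditional effects nor the ATE, so the population versions of both LTC importance measures are zero for $\Xi$.

The results have three limits. First, the lower bound concerns uniform performance, and the cost vanishes on classes where $q$ is consistently estimable. Second, it does not apply if $F_1$ is known to follow a restrictive regression model, such as an exact Fine–Gray model.

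Third, our upper bounds need a correct censoring model. If a continuous $G^\dagger$ satisfying A2 replaces $G$, the conditional bias of $\Phi_u$ is
$$\int_0^{t_0}(r-uS)\,d(G/G^\dagger). \tag{8}$$
For LTC the integrand is $u_0F_2$, so a correct $F_1$ alone does not protect their estimating function either. Our lower bound carries over to every larger treatment or censoring model. We have not proved attainment for infinite-dimensional ones.

## Supporting Information

### Web Appendix A: Proof of Theorem 1

**Part (a).** Condition on $Z$. Put $N=1(T\le t_0,\Delta=1)$ and $\tau=T\wedge t_0$. Let $\Lambda_C=-\log G$ and $M_C(t)=1(C\le t)-\Lambda_C(t\wedge C)$.

Since $d\nu=d\Lambda_C/G$, direct integration gives $\int_0^\tau dM_C/G=1-1(C>\tau)/G(\tau)$. Hence, almost surely,
$$\Phi_u=N+\int_0^\tau\frac{u-N}{G}\,dM_C .$$
Given $(T,\Delta)$, this martingale integral has mean zero and variance $\int_0^\tau(u-N)^2d\nu$. Also $E\{1(T>t)(u-N)^2\}=r-2ru+Su^2$. Therefore
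$$E(\Phi_u|Z)=p,\qquad \operatorname{var}(\Phi_u|Z)=p(1-p)+\int_0^{t_0}(r-2ru+Su^2)\,d\nu .$$
Averaging over $Z$ gives unbiasedness and the first equality in (1). Completing the square gives the rest.

**Part (b).** Let $N(t)=1(T\le t,\Delta=1)$, $Y(t)=1-N(t-)$ and $d\Lambda_1=dF_1/S_+$. The integral term of $D(P)$ in LTC is $\omega$ times
$$J=\int_0^{t_0}\frac{1(C\ge T\wedge t)}{G(T\wedge t)}\{1-u_0(t)\}\{dN(t)-Y(t)\,d\Lambda_1(t)\},$$
because $1-u_0=(1-p)/S_+$. We have $(1-u_0)\,d\Lambda_1=-du_0$, $u_0(0)=p$ and $u_0(t_0)=0$.

With $s=\tilde T\wedge t_0$, the $d\Lambda_1$ term on $[0,s]$ contributes
$$\int_0^s\frac{du_0}{G}=\frac{u_0(s)}{G(s)}-p-\int_0^su_0\,d\nu .$$
A primary event at $s$ adds $\{1-u_0(s)\}/G(s)$. A competing event at $s$ adds $\int_s^{t_0}du_0/G(s)=-u_0(s)/G(s)$. Otherwise nothing is added. In every case $J=\Phi_{u_0}-p$. Equation (2) follows from (1) and $q-u_0=rF_2/(SS_+)$. ∎

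**Formula (8).** With $G^\dagger$ in place of $G$, the primary-event term of $\Phi_u$ has mean $\int(G/G^\dagger)\,dF_1=p+\int r\,d(G/G^\dagger)$. The terms containing $u$ have total mean $-\int uS\,d(G/G^\dagger)$.

### Web Appendix B: Proof of Theorem 2 and a Stability Lemma

**Step 1: (3) maximizes $\int H_\rho(F)\,d\nu$ over admissible $F$.** Fix $z$ and $\rho>0$; the case $\rho=0$ is immediate. The map $s\mapsto s-\sqrt{s(s-k)/\rho}$ is convex, and $S_+$ is continuous and monotone. So there is a $t^*$ such that $B$ is nonincreasing on $[0,t^*]$ and nondecreasing on $[t^*,t_0]$.

Given an admissible $F$, set $\vartheta=\inf_{t\le t^*}\max\{F(t),B(t)\}$, so that $\vartheta\ge B(t^*)$. Let $F_\vartheta$ be (3) with $\theta=\vartheta$. We check that $F_\vartheta(t)$ always lies between $F(t)$ and $B(t)$.

- If $t\le t^*$, then $F_\vartheta(t)=\vartheta\le\max\{F(t),B(t)\}$. For every $t'\le t^*$, either $F(t')\ge F(t)$ or $B(t')\ge B(t)$. Hence $\vartheta\ge\min\{F(t),B(t)\}$.
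- If $t>t^*$, then $F_\vartheta(t)=\max\{\vartheta,B(t)\}$, and $\vartheta\le\max\{F(t^*),B(t^*)\}\le\max\{F(t),B(t)\}$.

Since $H_\rho$ is concave with its maximum at $B(t)$, we get $H_\rho(F_\vartheta)\ge H_\rho(F)$ pointwise. It therefore suffices to maximize over $\theta$. That objective is continuous in $\theta$ and measurable in $z$, so its smallest maximizer exists and is measurable.

The derivative $H_\rho'$ is bounded by $1+\rho$. Differentiating along the segment from $F_2^\rho$ to any admissible $F$ thus gives
$$\int_0^{t_0}H_\rho'(F_2^\rho)(F-F_2^\rho)\,d\nu\le0 . \tag{9}$$

**Step 2: part (a).** Because $e'(F_2^\rho)=-u_\rho^2$,
$$r-2ru_\rho+(S_+-F)u_\rho^2=e(F_2^\rho)+e'(F_2^\rho)(F-F_2^\rho).$$
Subtract $\rho e(F)$, and use that $e\ge\tilde e$ and $\tilde e$ is affine. The result is at most $H_\rho(F_2^\rho)+H_\rho'(F_2^\rho)(F-F_2^\rho)$. By (1) and (9), $V(u_\rho,P)-\rho V_{\rm eff}(P)\le\Gamma(\rho)$.

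For the converse, let $F_v=k\,1(F_2^\rho\ge vk)$ for $v\in(0,1)$. These curves are admissible. They take only the values $0$ and $k$, where $e=\tilde e$. Hence
$$\int_0^1F_v\,dv=F_2^\rho,\qquad \int_0^1e(F_v)\,dv=\tilde e(F_2^\rho). \tag{10}$$
For any $u$, the variance $V(u,P)$ is affine in $F_2$. Its average over the $F_v$ is therefore its value at $F_2^\rho$, which is at least $V_0+\langle e(F_2^\rho)\rangle$. The average of $V_{\rm eff}$ is $V_0+\langle\tilde e(F_2^\rho)\rangle$. So the supremum in (a) is at least $\Gamma(\rho)$.

**Step 3: part (b).** For $0<\rho\le1$, the map $s\mapsto s-\sqrt{s(s-k)/\rho}$ is nonincreasing, by the arithmetic–geometric mean inequality. Then $B$ is nondecreasing in $t$, and $F_2^\rho=B$. This also holds at $\rho=0$. Substitution gives $u_0$, $u_1$ and $\Gamma(1)$.

If $\kappa=1$, then $S_-=r$. The integrand of (2) increases with $F_2$ and equals $r(1-u_0)^2$ at $F_2=1-p$.

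**Step 4: part (c).** By Step 1, $\Gamma(\rho)$ is the supremum over admissible $F$ of $(1-\rho)V_0+\langle e(F)-\rho\tilde e(F)\rangle$. These functions are affine in $\rho$, with slopes in $[-V_0-\langle r\rangle,-V_0]$. Thus $\Gamma$ is Lipschitz and strictly decreasing. By (b), $\Gamma(1)\ge0$, with strict inequality exactly when $\langle r\rangle>0$.

Finally, $u_0\le p$, so
$$r(1-u_0)^2=(1-p)u_0(1-u_0)\le p(1-p). \tag{11}$$
For every $\kappa$ this gives $V(u_0,P)\le V_{\rm eff}+KV_0\le V_{\rm eff}/\eta$. Hence $\Gamma(1/\eta)\le0$. ∎

**Lemma 1.** *Let $P$ and $P'$ satisfy A1–A4 with the same $\pi$. Put*
$$\mathsf d=\|\mu-\mu'\|+E_P\{\sup_t|F_1-F_1'|+\|\nu-\nu'\|\}.$$

*(i) Both $\sup_u|V(u,P)-V(u,P')|$ and $|V_{\rm eff}(P)-V_{\rm eff}(P')|$ are $O(\mathsf d+E_P\sup_t|F_2-F_2'|)$.*

*(ii) $|\Gamma_P(\rho)-\Gamma_{P'}(\rho)|=O\{(1+\rho)\mathsf d\}$. If $u_\rho'$ is computed from $P'$, then*
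$$V(u_\rho',P)\le\rho V_{\rm eff}(P)+\Gamma_P(\rho)+O\{(1+\rho)\mathsf d\}.$$

*Proof.* In the first expression in (1), $V_0$ is Lipschitz in $(\mu,p)$. The integrand is bounded, and it is linear in $(r,S)$ with bounded coefficients. This proves (i), since $V_{\rm eff}=\min_uV$.

Truncating at $k'$ turns a curve admissible for $P$ into one admissible for $P'$, and moves it by at most $|p-p'|$. The same holds in reverse. Hence the two versions of $\sup_{F_2}\{V(u,\cdot)-\rho V_{\rm eff}\}$ differ by $O\{(1+\rho)\mathsf d\}$, uniformly in $u$. Theorem 2(a) gives (ii). ∎

### Web Appendix C: Proof of Theorem 3

The sample mean of $\varphi_{u_\rho,p^0}$ is unbiased on $\mathcal P_n$, and its scaled risk is $V(u_\rho,P)+O(\delta_n)$. Lemma 1 then gives the upper bound in (5). Since $V_{\rm eff}$ is bounded above and away from zero on $\mathcal P_n$ for large $n$, (6) follows from (5) at $\rho=\rho^*$.

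It remains to prove the lower bound in (5). Below, $p,r,S_+$ and $k$ refer to the reference. Fix $\gamma\in(0,1)$; constants may depend on $\gamma$.

**Step 1: continuous versions of the extreme curves.** Let $s_v(z)$ be the first time at which $F_v(\cdot|z)=k$, with $s_v=\infty$ if there is none. Define
$$F_{v,\gamma}(t)=(1-\gamma)k\min\{1,(t-s_v)_+/\gamma\},\qquad \bar F_\gamma=\int_0^1F_{v,\gamma}\,dv .$$
Let $Q_v(\cdot|z)$ be the law of $(T,\Delta)$ with CIFs $(F_1^0,F_{v,\gamma})$, treating $T>t_0$ as one outcome. Put $\bar Q=\int_0^1Q_v\,dv$.

Let $\bar P$ be the observed law built from $(\mu^0,\pi,G,\bar Q)$. Write $\bar q=r/(S_+-\bar F_\gamma)$ and $\bar V=V_{\rm eff}(\bar P)$.

**Step 2: a least favourable path.** Define the bounded functions
$$g=\omega\Big\{\frac{N}{G(T\wedge t_0)}-\int_0^{T\wedge t_0}\bar q\,d\nu-p\Big\},\qquad \xi=\omega(\Phi_{\bar q}-p),$$
$$b(l)=p(1,l)-p(0,l)-\Psi(\bar P).$$
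Integration by parts gives $\int_t^{t_0}dF_1^0/G-\int_t^{t_0}r\,d\nu=r(t)/G(t)$. Consequently
$$E_{\bar Q}(g|T>t)=\omega\Big\{\frac{\bar q(t)}{G(t)}-\int_0^t\bar q\,d\nu-p\Big\}.$$
At $t=0$ this shows that $\int g\,d\bar Q=0$. At a censoring time $t$ the right side equals $\xi$, and for uncensored subjects $g=\xi$. Thus $E_{\bar P}(g|O)=\xi$.

Let $\epsilon_n=\delta_n/\max(2,\|g\|_\infty)$. For $|\epsilon|\le\epsilon_n$, put
$$d\mu_\epsilon=(1+\epsilon b)\,d\mu^0,\qquad dQ_{v,\epsilon}=(1-\gamma)\,dQ_v+(\gamma+\epsilon g)\,d\bar Q .$$
Once $\delta_n\le\gamma/2$, these are probability measures. The competing risk under $Q_{v,\epsilon}$ is at most $(1-\gamma)(1+\gamma/2)k\le\kappa$. Its primary CIF has increments $(1+\epsilon g)\,dF_1^0$, which do not depend on $v$.

For a measurable map $\mathsf v$ from covariates to $(0,1)$, let $P_{\mathsf v,\epsilon}$ have covariate law $\mu_\epsilon$, mechanisms $(\pi,G)$ and outcome law $Q_{\mathsf v(l),\epsilon}$. Then $P_{\mathsf v,\epsilon}\in\mathcal P_n$, and its ATE $\Psi_\epsilon$ does not depend on $\mathsf v$.

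The law with density $(1+\epsilon b)(1+\epsilon\xi)$ relative to $\bar P$ has the same $(\mu_\epsilon,\pi,G)$ and primary CIF. By Theorem 1(a),
$$\Psi_\epsilon=E_{\bar P}\{\varphi_{\bar q,p}(1+\epsilon b)(1+\epsilon\xi)\}.$$
So $\Psi_\epsilon$ is quadratic in $\epsilon$, with derivative $E_{\bar P}(b^2+\xi^2)=\bar V$ at zero.

**Step 3: a prior for $\mathsf v$.** We draw $\mathsf v$ independently of $\epsilon$ and give the statistician side information $\mathcal I$. Its law given $Z_1,\dots,Z_n$ will not involve $\epsilon$. We arrange the following property.

> (∗) Given $(Z_1,\dots,Z_n,\mathcal I)$, the labels $\mathsf v(L_i)$ are independent with laws $\lambda_i$ free of $\epsilon$, and $E\|\lambda_i-{\rm Unif}(0,1)\|\to0$ uniformly in $i$ and $\epsilon$.

*Nonatomic case.* Split the covariate space into $J_n$ cells of equal $\mu^0$-mass, where $J_n/n\to\infty$. Give each cell an independent uniform label. Let $\mathcal I$ reveal the labels of cells containing two or more subjects. A subject alone in a cell has uniform $\lambda_i$, and a subject shares a cell with probability at most $2n/J_n$. This gives (∗).

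*Gaussian case.* Draw $\beta\sim N(0,I_{d_n}/d_n)$, and let $\mathsf v$ be the standard normal distribution function evaluated at $\beta^\top\Xi$. The tilt $b$ does not involve $\Xi$. Given the covariates, the vector of indices is $N(0,\Sigma)$ with $\Sigma_{ij}=\Xi_i^\top\Xi_j/d_n$.

For $d\ge n$, the smallest singular value of an $n\times d$ standard Gaussian matrix is at least $\sqrt d-\sqrt n-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $x=\sqrt n$ gives $\Sigma\succeq\sigma_n^2I$ with probability tending to one, where $\sigma_n=1-2\sqrt{n/d_n}\to1$.

On that event, represent the index vector as the sum of independent $N(0,\sigma_n^2I)$ and $N(0,\Sigma-\sigma_n^2I)$ vectors, and reveal the second, $W$. Off that event, reveal $\beta$. Given $W$, the indices are independent $N(W_i,\sigma_n^2)$. Since $\Sigma_{ii}\to1$ in probability, $W_i\to0$ in probability. This gives (∗).

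**Step 4: Fisher information.** Given $(Z_1,\dots,Z_n,\mathcal I)$, the observed outcomes are independent with laws $\Pi_i+\epsilon\xi\bar\Pi_i$. Here $\bar\Pi_i$ is the conditional outcome law under $\bar P$ at $Z_i$, and $\Pi_i$ is the law at $\epsilon=0$. By construction,
$$\Pi_i\ge\gamma\bar\Pi_i,\qquad \|\Pi_i-\bar\Pi_i\|\le\|\lambda_i-{\rm Unif}(0,1)\| .$$
Put $w_i=d\bar\Pi_i/d\Pi_i\le1/\gamma$. The conditional information in outcome $i$ is
$$\int\frac{\xi^2w_i^2}{1+\epsilon\xi w_i}\,d\Pi_i=\int\xi^2w_i\,d\bar\Pi_i+O(|\epsilon|)=\int\xi^2\,d\bar\Pi_i+O(|\epsilon|+\|\Pi_i-\bar\Pi_i\|).$$
The last equality uses $w_i\,d\Pi_i=d\bar\Pi_i$. The covariates contribute $n\{Eb^2+O(|\epsilon|)\}$. By (∗), the total information is $I_n(\epsilon)=n\{\bar V+o(1)\}$, uniformly in $\epsilon$.

**Step 5: Bayes risk.** Give $\epsilon$ the density proportional to $(1-\epsilon^2/\epsilon_n^2)_+^2$, whose information is $10/\epsilon_n^2$. The likelihood ratio is a positive polynomial in $\epsilon$ with bounded coefficients, so the van Trees inequality (Gill and Levit, 1995) applies. For every estimator it gives
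$$nE(\hat\Psi-\Psi_\epsilon)^2\ge\frac{n(E\Psi_\epsilon')^2}{EI_n(\epsilon)+10/\epsilon_n^2}=\bar V-o(1),$$
because $E\Psi'_\epsilon=\bar V$ and $n\epsilon_n^2\to\infty$.

**Step 6: the average efficiency bound.** By Lemma 1(i), $V_{\rm eff}(P_{\mathsf v,\epsilon})=V_{\rm eff}(P_{\mathsf v,0})+O(\delta_n)$. By (∗), the law of $(Z_1,\mathsf v(L_1))$ at $\epsilon=0$ is within $o(1)$ in total variation of $\bar P_Z\times{\rm Unif}(0,1)$. Hence the prior mean of $V_{\rm eff}(P_{\mathsf v,\epsilon})$ tends to
$$V_0+\int_0^1\big\langle e\{(1-\gamma)F_{v,\gamma}+\gamma\bar F_\gamma\}\big\rangle\,dv .$$
A supremum is at least a prior mean. The lower limit in (5) is therefore at least
$$(1-\rho)V_0+\langle e(\bar F_\gamma)\rangle-\rho\int_0^1\big\langle e\{(1-\gamma)F_{v,\gamma}+\gamma\bar F_\gamma\}\big\rangle\,dv .$$
Now let $\gamma\to0$. Then $F_{v,\gamma}(t)\to F_v(t)$ for $t\ne s_v$, and $\bar F_\gamma(t)\to F_2^\rho(t)$ for $t>0$. The measure $\nu$ has no atoms, and $e$ is bounded and continuous. By dominated convergence and (10), the display tends to $\Gamma(\rho)$. ∎

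### Web Appendix D: Proof of Theorem 4

Condition on the first $m$ observations, and put $h=\alpha-\hat\alpha$ and $\hat U=U_{\hat\alpha}$. Let $P'$ be $P$ with $\alpha$ replaced by $\hat\alpha$. The likelihood factorizes into a part involving $(\pi,G)$ and a part that does not. So B1 gives, uniformly,
$$dP/dP'=1+h^\top\hat U+O(|h|^2).$$

Write $\psi_{u,c}=\hat\varphi_u-c^\top\hat U$ and $M(u,c)=E_{P'}\psi_{u,c}^2$. Theorem 1(a) gives $E_{P'}\psi_{u,c}=\Psi(P)$ for all $u$ and $c$. By B1, the unconstrained minimizer $c_u$ of $M(u,\cdot)$ is uniformly bounded, so $|c_u|\le\log n$ for large $n$.

Let $\zeta$ be the largest absolute difference between $M(u,c)$ and its sample version in the selection step. That sample version is quadratic in $c$, with coefficients given by $O(m^2)$ averages of bounded variables. Hoeffding's inequality, a union bound and B2 give $E\zeta^2=O(\log^5n/m)$. By the choice of $(\hat u,\hat c)$,
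$$M(\hat u,\hat c)\le\min_uM(u,c_u)+2\zeta ,$$
where the minimum is over the candidates.

**Bias.** Let $I'=E_{P'}\hat U\hat U^\top$. Then
$$E_{P'}(\psi_{u,c}\hat U)=I'(c_u-c),\qquad M(u,c)-M(u,c_u)=(c-c_u)^\top I'(c-c_u).$$
Hence $|E_{P'}(\psi_{\hat u,\hat c}\hat U)|^2=O(\zeta)$. By the expansion of $dP/dP'$, the squared bias given the first $2m$ observations is $O(|h|^2\zeta+|h|^4\log^2n)$. By Cauchy–Schwarz its expectation is $O(m^{-3/2}\log^{5/2}n)=o(1/n)$.

**Variance.** Changing $P'$ to $P$ alters the variance of $\psi_{\hat u,\hat c}$ by $O(|h|\log^2n)$. Evaluating $M(u,\cdot)$ at the bounded coefficient that defines $V^\perp(u,P)$ gives, uniformly in $u$,
$$M(u,c_u)-\Psi(P)^2\le V^\perp(u,P)+O\Big(|h|+\int|\hat p-p|\,dP_Z\Big).$$
Since $n/(n-2m)\to1$, we conclude that $R_n(\hat\Psi,P)\le E\min_uV^\perp(u,P)+o(1)$.

**The three entries.** For the first, take the grid point nearest to $\rho$. Apply $V^\perp\le V$, the Lipschitz property of $\Gamma_P$, and Lemma 1(ii) with nuisance functions $(\mu,\pi,G_{\hat\alpha},\hat F_1)$. This is allowed because $u_\rho$ does not depend on $\mu$ or $\pi$.

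For the second, A3 gives $\sup_t|\hat u_0-u_0|=O(\sup_t|\hat F_1-F_1|)$, so $EV^\perp(\hat u_0,P)\le V^\perp(u_0,P)+o(1)$. For the third, apply (1) to $\hat q$. The final assertion uses $\rho_P^*\le1/\eta$. ∎

### Web Appendix E: Proof of Theorem 5

**Part (a).** For $0\le x\le p$ we have $x(1-x)\le p(1-p_0)$. Indeed, if $p\le1/2$, the left side is at most $p(1-p)$. If $p>1/2$, it is at most $1/4\le p(1-p_0)$. Theorem 2(b) and (11) now bound the excess variance by $K(1-p_0)V_0$, and $V_0\le V_{\rm eff}$.

For equality, take $p\equiv p_0$ and $G(t_0)\equiv\eta$. Let competing events of total probability $1-p_0$ occur first, then all censoring, then all primary events. In this case $V_{\rm eff}=V_0$, and $u_0=p_0$ throughout the censoring period.

**Part (b).** Let $\rho\ge1$, $x=u_0$ and $s=S_+-f$. Since $\kappa=1$,
$$H_\rho(f)=r-r^2/s-\rho x(s-r),\qquad r\le s\le S_+ .$$
For $r>0$ the maximum is at $s=r/\min(1,\sqrt{\rho x})$. Using $r=(1-p)x/(1-x)$, we obtain
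$$\max_fH_\rho(f)=(1-p)\phi_\rho(x),\qquad \phi_\rho(x)=\frac{x}{1-x}\big(1-\sqrt{\rho x}\big)_+^2 . \tag{12}$$
The ratio
$$\frac{\phi_\rho(x)}x=\frac{(1-\sqrt{\rho x})_+}{1-\sqrt x}\cdot\frac{(1-\sqrt{\rho x})_+}{1+\sqrt x}$$
is nonincreasing. Therefore $\phi_\rho(x)/p\le\phi_\rho(xp_0/p)/p_0$, and $xp_0/p\le p_0$ whenever $x\le p$.

The left side of (7) increases from zero to infinity, while the right side is continuous, positive and nonincreasing. So $\bar\rho$ exists and is unique. At $\rho=\bar\rho$, the preceding bounds give
$$\int_0^{t_0}H_{\bar\rho}(F_2^{\bar\rho})\,d\nu\le(\bar\rho-1)p(1-p).$$
Thus $\Gamma(\bar\rho)\le0$ and $\rho^*\le\bar\rho$.

For equality, let $x^*$ attain the maximum in (7) at $\bar\rho$. Take $F_1$ and $G$ free of $z$, with $p=p_0$ and $G(t_0)=\eta$. Place all censoring in an interval on which $u_0=x^*$. A constant $F_2$ attains (12) throughout that interval, and $V_0=E(\omega^2)p_0(1-p_0)$. Hence $\Gamma(\bar\rho)=0$.

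**Part (c).** We have $x(1-\sqrt{\rho x})_+^2\le1/(16\rho)$, and $\phi_\rho$ vanishes for $x\ge1/\rho$. So $\phi_\rho\le1/\{16(\rho-1)\}$, and (7) gives $(\bar\rho-1)^2\le K/(16p_0)$.

For the lower bound, let $\rho_1=\frac14\sqrt{K/p_0}$. We may assume $\rho_1\ge1$. If $Kp_0\ge1$, then $x=1/(4\rho_1)\le p_0$, and
$$K\phi_{\rho_1}(x)\ge K/(16\rho_1)=\rho_1p_0>(\rho_1-1)p_0 .$$
Hence $\bar\rho>\rho_1$.

Finally, $\bar\rho\le1+K$ by Theorem 2(c). Taking $x=p_0$ in (7) gives $\bar\rho-1\ge K\{1-\sqrt{(1+K)p_0}\}_+^2$, which tends to $K$ as $p_0\to0$. ∎

## Acknowledgement of Related Work

At a single time point, the geometric mean in Theorem 2(b) parallels the minimax-regret linear filter of Y. C. Eldar and N. Merhav (2004), A competitive minimax approach to robust estimation of random parameters, *IEEE Transactions on Signal Processing* **52**, 1931–1946.
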